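# Tight Exponential Time Bounds for Content Sharing Design under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the networked disclosure game, a platform promotes at most $B$ connections among $n$ users. A user discloses when the weight of her disclosing neighbors covers her privacy cost. Maximizing equilibrium welfare is known to be NP-hard. Assuming the Exponential Time Hypothesis (ETH), we determine its time complexity up to a constant in the exponent. With $b$-bit weights and costs the complexity is $2^{\Theta(nb)}$, for any regularly growing $b$ between a large constant and $n$. For $n$-bit data, enumerating all edge sets is therefore optimal in this sense. The lower bound holds for deciding whether positive welfare is attainable, even with identical costs and symmetric weights within a factor $1+\eta$ of one another, for any fixed $\eta>0$.

If disclosers need only cover a $1-\varepsilon$ fraction of their costs, we attain at least the optimal welfare within budget in time $(1/\varepsilon)^{O(n)}$, up to polynomial factors. Under ETH this is tight from small constant $\varepsilon$ down to $2^{-n}$. Unconditionally, on a family of instances with $O(n)$-bit data, every mixed-integer formulation of the feasible designs of size $2^{o(n^2/\log n)}$ needs $\Omega(n^2/\log^2 n)$ integer variables.

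## 1 INTRODUCTION

People share personal information online more readily when those they see do the same. A platform that decides who sees whom can therefore decide whether a supportive community forms at all. The paper *Content Sharing Design for Social Welfare in Networked Disclosure Game*, cited here as CSD [2023], models this choice as the Optimal Self-Disclosure Sharing Problem (OSDSP). It proves NP-hardness, proposes two heuristics, and solves small instances with a mixed-integer linear program (MILP) that has a binary variable for every user and every candidate edge.

This work asks how far that exact method can be improved. There are $2^{\Theta(n^2)}$ networks but only $2^n$ sets of disclosers, so one may hope to search over users rather than edges. When all weights are equal, this works (Proposition 5.3).

We show that under ETH an arbitrarily small relative perturbation of the weights destroys this possibility. With $b$-bit data the problem takes time $2^{\Theta(nb)}$, for regularly growing $b$ between a large constant and $n$. This is $n^{\Theta(n)}$ for polynomially bounded integer weights and $2^{\Theta(n^2)}$ for $n$-bit weights. The hard instances have optimal welfare either zero or positive, so the bound also applies to every multiplicative approximation of welfare.

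Relaxing the equilibrium condition does help, and we determine by how much. Allowing a relative shortfall $\varepsilon$, we give an algorithm with running time $(1/\varepsilon)^{O(n)}$, up to polynomial factors, for arbitrary weights. It loses nothing in budget or welfare, and it matches our lower bound. We also show, without ETH, that the number of integer variables in the MILP is optimal in the worst case up to a factor $O(\log^2 n)$, among polynomial-size formulations of the feasible designs.

The difficulty in the lower bound is that $n$ users must check $\Theta(n^2)$ Boolean constraints. We cannot afford a user per constraint, each user contributes just one inequality, and a symmetric edge gives both endpoints the same benefit. We store each bit in a perfect matching of a $K_{2,2}$ whose four users are shared with many other bits. A conservation law among the weights forces every such gadget to be a perfect matching. Pairs of users then turn their inequalities into equations.

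## 2 RELATED WORK

**Network design in games.** Kempe et al. [2020] induce equilibria in public goods games by editing an unweighted network, and solve several cases through matchings. With uniform weights and costs, OSDSP is closely related to finding a small subgraph of prescribed minimum degree [Amini et al., 2012]. Weighted degree constraints appear in demand matching [Shepherd and Vetta, 2007] and in degree sequence optimization [Onn, 2020]. Both are NP-hard. We know of no earlier bound excluding $2^{O(n)}$ time for OSDSP or for demand matching on simple graphs. Our results cover both.

**Exponential lower bounds.** Bounds of the form $2^{\Omega(n^2)}$ for $n$-vertex graph problems are uncommon. Kowalik and Socała [2018] prove one for list edge coloring. Knop et al. [2020] prove a $2^{\Omega(m\log m)}$ bound for integer programs with $m$ constraints and 0/1 coefficients, where a variable may occur in many constraints. We borrow two tools. Lemma 4.3 is a version of the grouping lemma of Cygan et al. [2017]. Storing several equations in the digits of one is the classical device of subset sum reductions. Our contribution is their realization by symmetric, nearly equal edge weights.

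**Formulations and rounding.** Cevallos et al. [2018] bound the number of integer variables through approximate extension complexity. Schade et al. [2024], building on Göös et al. [2018], obtain a nearly linear bound for stable set, which we use as a black box. Stronger extension complexity bounds have since appeared [arXiv:2612.35578], but we do not use them. For matching and the traveling salesman problem, $O(n\log n)$ integer variables suffice (see Schade et al. [2024]), in contrast with OSDSP. Our rounding lemma is an iterated relaxation argument in the manner of Beck and Fiala [1981] and Karp et al. [1987].

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 MODEL

**Networked Disclosure Game.** We are given a simple undirected graph $(\mathcal V,\mathcal E^{in})$ on $n$ users. User $i$ has a rational cost $c_i>0$. Each edge $\{i,j\}$ has rational weights $w_{j,i},w_{i,j}\ge0$. For a network $\mathcal E\subseteq\mathcal E^{in}$ and a profile $\mathbf x\in\{0,1\}^{\mathcal V}$, the *benefit* of user $i$ and the social welfare are

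$$h_i=\sum_{j:\{i,j\}\in\mathcal E}w_{j,i}x_j,\qquad SW(\mathbf x|\mathcal E)=\sum_i x_i(h_i-c_i).$$

User $i$ *meets her threshold* if $h_i\ge c_i$. The profile is a pure strategy Nash equilibrium (PSNE) if the disclosers are exactly the users who meet their thresholds. It is an *$\varepsilon$-PSNE* if every discloser has $h_i\ge(1-\varepsilon)c_i$ and every other user has $h_i<c_i$.

**Content Sharing Network Design.** As in Section 4 of CSD [2023], every edge costs one unit to promote. This special case only strengthens the lower bounds.

**Definition 3.1.** *(OSDSP) A feasible design is a pair $(\mathcal E,\mathbf x)$ with $|\mathcal E|\le B$ and $\mathbf x$ a PSNE on $\mathcal E$. OSDSP asks for a feasible design of maximum welfare, denoted $\mathrm{OPT}$.*

**Definition 3.2.** *An instance has $b$-bit data if its weights and costs are integers below $2^b$. It is $\eta$-homogeneous if all costs are equal, $w_{i,j}=w_{j,i}>0$ on every edge, and any two weights are within a factor $1+\eta$.*

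Dividing all data by a common number restores the normalization of CSD [2023] and changes no equilibrium. We write $L$ for the input length.

### 3.2 MAIN RESULTS

ETH states that, for some $\delta>0$, 3-SAT on $\nu$ variables has no $O(2^{\delta\nu})$-time algorithm.

**Theorem 3.3.** *(Lower bound) Assume ETH and fix $\eta>0$. There are constants $\beta>0$ and $b_0$ with the following property. Let $b(n)$ be an integer function, computable in time $n^{O(1)}$, with $b_0\le b(n)\le n$ and $b(n+1)\le 2b(n)$ for all large $n$. Put $\varepsilon=2^{-b(n)}$. On $\eta$-homogeneous instances with $n$ users and $b(n)$-bit data, no algorithm with running time*

$$2^{\beta n b(n)}n^{O(1)}=(1/\varepsilon)^{\beta n}n^{O(1)}$$

*can do either of the following:*

1. *decide whether $\mathrm{OPT}>0$;*
2. *whenever $\mathrm{OPT}>0$, find a network within budget and a nonzero $\varepsilon$-PSNE on it.*

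**Theorem 3.4.** *(Upper bound) For every instance and every $0<\varepsilon\le1/2$, one can find in time $(1/\varepsilon)^{O(n)}L^{O(1)}$ a network $\mathcal E$ with $|\mathcal E|\le B$ and an $\varepsilon$-PSNE $\mathbf x$ on it with $SW(\mathbf x|\mathcal E)\ge\mathrm{OPT}$. Instances with $b$-bit data can be solved exactly in time $2^{O(n\min(b,n))}L^{O(1)}$.*

Section 4 proves Theorem 3.3. Section 5 proves Theorem 3.4 and the bound on integer variables.

## 4 LOWER BOUND CONSTRUCTION

Both of our lower bounds come from one embedding.

**Definition 4.1.** *A $\Delta$-sparse system is a system $A\mathbf z=\mathbf 1$ in 0/1 variables, where $A$ is a 0/1 matrix with between $1$ and $\Delta$ ones in every row and column. Its size $N$ is the number of rows plus the number of columns.*

**Theorem 4.2.** *(Embedding) Fix $\Delta\ge2$ and $\eta>0$. There are an integer $K$ and a polynomial-time algorithm that does the following. Given a $\Delta$-sparse system of size $N$ and an integer $1\le k\le\sqrt N$, it builds an $\eta$-homogeneous instance with $Kk$-bit data and between $k$ and $KN/k$ users. It also names a distinct edge $e_j$ for each column $j$.*

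*The solutions $\mathbf z$ are in bijection with the pairs $(\mathcal E,\mathbf x)$ such that $|\mathcal E|\le B$, $\mathbf x\neq\mathbf 0$, and every discloser meets her threshold. The pair corresponding to $\mathbf z$ has $\mathbf x=\mathbf 1$ and positive welfare, and $e_j\in\mathcal E$ if and only if $z_j=1$.*

Section 4.1 compresses the system to $O(N/k)$ equations. Section 4.2 builds the network, and Section 4.3 analyzes its equilibria.

### 4.1 COMPRESSING THE SYSTEM

View the rows and columns as the *nodes* of a bipartite graph. Its edges, called *incidences*, are the ones of $A$. Put $C=3\Delta^2k$.

**Lemma 4.3.** *(Grouping) In polynomial time we can partition the nodes into $g\le9\Delta^3N/k$ nonempty groups, each containing only rows or only columns, and give each group $X$ a color $\chi(X)\in\{1,\dots,C\}$. Moreover, the incidences at any one group lead to groups of pairwise distinct colors.*

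*Proof.* We first color the nodes. Greedily color the columns with $\Delta^2$ colors, so that columns sharing a row differ. Split each class into at most $k$ parts of size at most $2N/k$. This gives at most $\Delta^2k$ column colors.

Let $t=\lceil2N/k^2\rceil\le3N/k^2$. Color the rows one at a time from a new palette of $2\Delta^2k$ colors. Call a pair consisting of a column color and a row color *full* if $t$ incidences already join them. A column color has at most $2\Delta N/k$ incidences, so it lies in at most $\Delta k$ full pairs.

The next row avoids the at most $\Delta^2k$ colors that form a full pair with the color of one of its columns. It also avoids the fewer than $\Delta^2$ colors of rows that share a column with it. Some color remains. Its columns have distinct colors, so the count of each pair grows by at most one. At the end, the neighbors of every node have distinct colors, and at most $t$ incidences join any two colors.

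Say that two nodes of the same color *conflict* if they have neighbors of a common color. A node conflicts with at most $\Delta(t-1)$ others. Hence each color class splits greedily into at most $\Delta t$ conflict-free groups, which inherit its color. These groups have the required property, and there are at most $C\Delta t\le9\Delta^3N/k$ of them. □

Let $F(X)$ be the set of incidences at group $X$, and let $d_X=|F(X)|$. For $f\in F(X)$, let $X_f$ be the group at the other end of $f$. By Lemma 4.3, $1\le d_X\le C$, and at most one incidence joins any two groups. Put $\Lambda=(2\Delta)^C$.

**Lemma 4.4.** *We can compute integers $a_{X,f}$ and $t_X$ of absolute value at most $\Lambda$ such that the sign vectors $(s_f)$, $s_f\in\{\pm1\}$, satisfying*

$$\sum_{f\in F(X)}a_{X,f}\,s_f=t_X\qquad\text{for every group }X \tag{1}$$

*correspond bijectively to the solutions $\mathbf z$. The correspondence is $s_f=2z_j-1$ for each incidence $f$ at column $j$.*

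*Proof.* Consider a node with incidences $f_1,\dots,f_r$. If it is a row, impose

$$s_{f_1}+\dots+s_{f_r}=2-r,$$

which says that exactly one sign is positive. If it is a column, impose

$$s_{f_1}+\dots+s_{f_{r-1}}-(r-1)s_{f_r}=0,$$

which says that all its signs agree. Together these equations express $A\mathbf z=\mathbf 1$. For any signs, the two sides of each equation differ by an integer of absolute value less than $2\Delta$.

A group has at most $C$ nodes. Add their equations with multipliers $1,2\Delta,(2\Delta)^2,\dots$ to obtain (1). If the sum holds but some summand fails, the first nonzero difference must be divisible by $2\Delta$, which is impossible. The original coefficients and right-hand sides have absolute value at most $\Delta$, which gives the bound $\Lambda$. □

### 4.2 BUILDING THE NETWORK

Set

$$D=2C+1,\qquad Q=4C\Lambda+1,\qquad M=Q\,(C2^{C+1}+1),\qquad W=\lceil1/\eta\rceil D^2M.$$

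Every user has cost $c=DW$. The budget is $B=Dn/2$, where $n$ is the number of users created below.

**Twins and gadgets.** Each group $X$ has two *twin* users $(X,\alpha)$, for $\alpha\in\{\pm1\}$. An incidence $f$ between $X$ and $Y$ creates a *gadget* of four edges $e=\{(X,\alpha),(Y,\alpha')\}$. Such an edge has weight $W+Q\,\pi(e)+\mu(e)$, where

$$\pi(e)=2^{\chi(X)}+2^{\chi(Y)},\qquad \mu(e)=\alpha'a_{X,f}+\alpha\,a_{Y,f}.$$

A gadget has two perfect matchings. The one with $\alpha\alpha'=s$ on both edges will represent $s_f=s$. Define the targets

$$P_X=\sum_{f\in F(X)}\big(2^{\chi(X)}+2^{\chi(X_f)}\big),\qquad T_X=t_X+\sum_{f\in F(X)}a_{X_f,f}.$$

Note that $|\mu(e)|\le2\Lambda$, $|T_X|\le2C\Lambda$, and $0<P_X\le C2^{C+1}$.

**Anchors.** Let $m=D\lceil g/(D-2)\rceil$. Create *anchor* users $p_y^+$ and $p_y^-$ for $y\in\mathbb Z_m$. Join $p_y^+$ to $p_{y+l}^-$ for $l=0,\dots,D-1$. The edges with $l\in\{0,1\}$ form a cycle through all anchors.

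The other $D-2$ perfect matchings split into at least $g$ matchings of $D$ edges each. Assign a different one to each group $X$, and choose $D-d_X$ of its edges. Replace each chosen edge $\{p_y^+,p_{y'}^-\}$ by the two edges $\{p_y^+,(X,+1)\}$ and $\{p_{y'}^-,(X,-1)\}$.

The graph is simple. Every anchor has degree exactly $D$. Each twin of $X$ has $2d_X$ gadget edges and $D-d_X\ge1$ edges to anchors.

Cycle edges have weight $W+DM$. For each twin $(X,\alpha)$, one of its edges to an anchor has weight $W-QP_X-\alpha T_X$. All remaining edges at anchors have weight $W$.

**Size and weights.** We have $m\le3g+D$ and $k\le N/k$. Hence

$$k\le n=2g+2m\le8g+2D=O(N/k).$$

All data are integers of size $2^{O(k)}$. Every weight lies in $[W-M,\,W+DM]$, so the ratio of any two is at most

$$1+\frac{D+1}{\lceil1/\eta\rceil D^2-1}\le1+\eta.$$

We use two further facts:

- (W1) Any $D-1$ edges weigh at most $(D-1)(W+DM)<c$.
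- (W2) The $D$ edges at an anchor weigh at least $DW+2DM-(D-2)M>c$.

### 4.3 ANALYSIS OF THE EQUILIBRIA

Suppose that $|\mathcal E|\le B$, $\mathbf x\ne\mathbf 0$, and every discloser meets her threshold.

**Lemma 4.5.** *(Participation) We have $\mathbf x=\mathbf 1$, every edge at an anchor is promoted, and each twin of $X$ has exactly $d_X$ promoted gadget edges.*

*Proof.* By (W1), every discloser has at least $D$ promoted edges to other disclosers. A twin has only $2d_X<D$ gadget edges, so some anchor discloses.

A disclosing anchor has degree $D$. Thus all its edges are promoted and all its neighbors disclose. This spreads around the cycle to every anchor, and from the anchors to every twin.

Every user now has at least $D$ promoted edges. The budget $Dn/2$ forces exactly $D$, of which $D-d_X$ lead to anchors for a twin of $X$. □

Let $\mathcal E_u$ be the set of promoted gadget edges at a twin $u=(X,\alpha)$. Whenever the conclusion of Lemma 4.5 holds,

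$$h_u-c=Q\Big(\sum_{e\in\mathcal E_u}\pi(e)-P_X\Big)+\Big(\sum_{e\in\mathcal E_u}\mu(e)-\alpha T_X\Big). \tag{2}$$

**Lemma 4.6.** *(Rigidity) The promoted edges of every gadget form a perfect matching of that gadget.*

*Proof.* The second bracket in (2) has absolute value at most $4C\Lambda<Q$. The first bracket is an integer, so $h_u\ge c$ forces it to be nonnegative.

Now sum the first bracket over all twins. Each promoted gadget edge is counted twice, and each twin of $X$ lies on $d_X$ such edges. Hence

$$\sum_u\sum_{e\in\mathcal E_u}\pi(e)=4\sum_Xd_X2^{\chi(X)}=2\sum_XP_X.$$

The first brackets therefore sum to zero, so each of them is zero.

Fix a twin $u$ of $X$. Let $m_f\in\{0,1,2\}$ count its promoted edges in the gadget of $f$. Since $\sum_fm_f=d_X$, its first bracket equals

$$\sum_{f\in F(X)}(m_f-1)\,2^{\chi(X_f)}.$$

The exponents are distinct by Lemma 4.3, and the coefficients lie in $\{-1,0,1\}$. Such a sum vanishes only if every coefficient does. So $m_f=1$ for all $f\in F(X)$. □

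*Proof of Theorem 4.2.* Consider any network consisting of all edges at anchors and one perfect matching in each gadget. Let $s_f$ be the sign represented in gadget $f$, and let $\mathbf x=\mathbf 1$.

The edge of gadget $f$ at $u=(X,\alpha)$ has $\alpha'=\alpha s_f$. Hence $\mu(e)=\alpha(a_{X,f}s_f+a_{X_f,f})$. The first bracket of (2) is zero, and we obtain

$$h_u-c=\alpha\Big(\sum_{f\in F(X)}a_{X,f}s_f-t_X\Big).$$

Both twins of $X$ meet their thresholds exactly when equation (1) holds for $X$. In that case both have utility zero. Anchors have positive utility by (W2). The network has exactly $B$ edges.

By Lemmas 4.5 and 4.6, every pair described in the theorem has this form. Lemma 4.4 then gives the bijection. For $e_j$, choose any incidence at column $j$ and take the edge of its gadget with $\alpha=\alpha'=+1$. The bounds on size and weights were checked in Section 4.2. □

### 4.4 THE RUNNING TIME BOUND

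**Lemma 4.7.** *Under ETH, there is $\delta_0>0$ such that solvability of $5$-sparse systems cannot be decided in time $O(2^{\delta_0N})$.*

*Proof.* We use the sparsification lemma [Impagliazzo et al., 2001] and the linear-size reduction of Tovey [1984]. Together they show that ETH remains true, with a smaller constant, for formulas in which every clause has three distinct variables and every variable occurs in at most four clauses.

For each variable $v$, write $z_v+z_{\neg v}=1$. For each clause $l_1\vee l_2\vee l_3$, use the standard one-in-three gadget with fresh variables $y_1,\dots,y_4$:

$$z_{\neg l_1}+y_1+y_2=1,\qquad y_2+z_{l_2}+y_3=1,\qquad y_3+y_4+z_{\neg l_3}=1.$$

If all three literals are false, then $y_2=y_3=0$ and the middle equation fails. If $l_2$ is true, take $y_2=y_3=0$. Otherwise take $(y_2,y_3)=(1,0)$ if $l_1$ is true, and $(0,1)$ if only $l_3$ is true. In each case $y_1$ and $y_4$ can be completed. The system is $5$-sparse and has linear size. □

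*Proof of Theorem 3.3.* Take $K$ from Theorem 4.2 with $\Delta=5$. Set $b_0=K$ and $\beta=\delta_0/(32K^2)$. Suppose the conditions on $b(\cdot)$ hold from $n_0$ on.

Given a system of large size $N$, let $n\ge n_0$ be least with $n\,b(n)\ge4K^2N$. Then $n>n_0$, and minimality gives

$$n\,b(n)\le4(n-1)\,b(n-1)<16K^2N.$$

Also $n\ge2K\sqrt N$, because $b(n)\le n$. Apply Theorem 4.2 with

$$k=\min\big(\lfloor b(n)/K\rfloor,\ \lfloor\sqrt N\rfloor\big)\ge1.$$

The data have at most $b(n)$ bits. The number of users is at most

$$KN/k\le\max\big(2K^2N/b(n),\ 2K\sqrt N\big)\le n.$$

Pad to exactly $n$ users with isolated users of cost $c$, keeping $B$ unchanged. These users never disclose.

Now $\mathrm{OPT}>0$ if and only if the system is solvable. Moreover, benefits are integers and $\varepsilon c<1$, so every $\varepsilon$-PSNE is a PSNE. An algorithm for either task, with its output checked in the second case, therefore decides solvability in time $2^{\delta_0N/2}N^{O(1)}$. This contradicts Lemma 4.7. □

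The construction also applies to a classical problem. In *demand matching*, edges have demands and vertices have capacities. An edge set is feasible if the total demand at each vertex is at most its capacity.

**Corollary 4.8.** *Under ETH, a maximum-cardinality demand matching in a simple $n$-vertex graph with $O(n)$-bit data cannot be found in time $2^{o(n^2)}$.*

*Proof.* Use Theorem 4.2 with $k=\lfloor\sqrt N\rfloor$, so that $n=\Theta(\sqrt N)$. Let the demands be the weights. Let the capacity of a user be her total incident weight minus $c$. This is positive, by (W2) for anchors and because a twin has at least $D+1$ edges.

The set $\mathcal E^{in}\setminus\mathcal E$ is feasible exactly when all users meet their thresholds on $\mathcal E$ under $\mathbf x=\mathbf 1$. So a feasible set of at least $|\mathcal E^{in}|-B$ edges exists exactly when the system is solvable. Lemma 4.7 completes the proof. □

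## 5 ALGORITHM DESIGN

Rounding all weights and running a dynamic program gives time $(n/\varepsilon)^{O(n)}$, because a user may rely on many tiny weights. To remove the $n$ from the base, we handle small weights by linear programming. Edges that are large at one end and tiny at the other need separate treatment.

### 5.1 ROUNDING SMALL CONTRIBUTIONS

**Lemma 5.1.** *Consider a feasible linear program that maximizes $v\cdot\xi$ over $\xi\in[0,1]^J$. The variables are partitioned into blocks, and each block has a prescribed integer sum. The other constraints are $R\xi\ge r$, where $R$ is nonnegative and has column sums at most $\tau$.*

*In polynomial time we can find a 0/1 vector that has the prescribed block sums, has value at least the optimum, and satisfies $R\xi\ge r-2\tau\mathbf 1$.*

*Proof.* Compute an optimal vertex, and permanently fix its integral coordinates. Suppose $\phi>0$ coordinates are fractional. A block containing one of them contains at least two, so at most $\phi/2$ block equations involve them. Since the point is a vertex, at least $\phi/2$ rows of $R$ are still present.

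The entries of $R$ in the fractional columns sum to at most $\tau\phi$. Hence some remaining row has sum at most $2\tau$ in those columns. Delete that row and repeat.

The previous point stays feasible, so the optimum never decreases. A row holds when it is deleted, and its left side can later fall by at most $2\tau$. Each round deletes a row, so the process ends at an integral point. □

### 5.2 AN ALGORITHM MATCHING THE LOWER BOUND

Let $q=\lceil6/\varepsilon\rceil$ and $\delta=1/q$. Fix a candidate set $S$ of disclosers, and consider only edges inside $S$. An edge $e=\{i,j\}$ has *value* $v_e=w_{i,j}+w_{j,i}$ and gives user $i$ the *share* $a_{e,i}=w_{j,i}/c_i$. The welfare of $S$ on $\mathcal E$ is then $v(\mathcal E)-\sum_{i\in S}c_i$. There are three kinds of edges:

- An edge is *heavy* if both shares are at least $\delta^2$.
- It is *light* if it is not heavy and both shares are below $\delta$.
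- Otherwise it is *lopsided*. One endpoint, its *owner*, has share at least $\delta$, and the other has share below $\delta^2$.

Round the shares of heavy edges down to multiples of $\delta^3$. This loses at most a $\delta$ fraction of each share. The *signature* of an edge set consists of the following data:

1. For each $i\in S$, her total rounded heavy share, capped at $1$. Call it $\lambda_i$.
2. For each $i\in S$, the number of edges in the set that she owns, capped at $q$. Call it $\kappa_i$, and call $i$ *rich* if $\kappa_i=q$.
3. For each $i$ who is not rich, her total share from the edges she owns, capped at $1$ and rounded down to a multiple of $\delta$. Call it $\rho_i$. Rich users have $\rho_i=0$.
4. The number $\ell_1$ of heavy edges and the number $\ell_2$ of *free* edges. An edge is free if it is light, or lopsided with a rich owner.

There are $q^{O(n)}$ possible signatures. Fix one. For each $i$ who is not rich, let $\mathcal K_i$ be the family of sets of exactly $\kappa_i$ edges owned by $i$ that give her total share at least $\rho_i$. For $I\in\mathcal K_i$ and $j\ne i$, let $a_j(I)$ be the share that $I$ gives to $j$. Consider the following program, with all variables in $[0,1]$:

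$$\max\ \sum_{e\text{ free}}v_ey_e+\sum_{i\text{ not rich}}\ \sum_{I\in\mathcal K_i}v(I)\,z_{i,I} \tag{3}$$

$$\text{s.t.}\quad\sum_{e\text{ free}}y_e=\ell_2,\qquad\sum_{I\in\mathcal K_i}z_{i,I}=1\quad(i\text{ not rich}), \tag{4}$$

$$\sum_{e\ni j\text{ free}}\min(a_{e,j},\delta)\,y_e+\sum_{\substack{i\ne j\\ \text{not rich}}}\ \sum_{I\in\mathcal K_i}a_j(I)\,z_{i,I}\ \ge\ 1-2\delta-\lambda_j-\rho_j\quad(j\in S). \tag{5}$$

**Algorithm 1** GuessAndRound

1. **For** each $S\subseteq\mathcal V$ and each signature with $\ell_1+\ell_2+\sum_{i\text{ not rich}}\kappa_i\le B$:
   - (a) Find a set of $\ell_1$ heavy edges of maximum value among those with capped rounded shares $(\lambda_i)$.
   - (b) Solve (3)–(5), and round it by Lemma 5.1.
   - (c) If both steps are feasible, record $S$ together with the union of the selected edges.
2. **Return** the recorded pair of highest welfare.

**Lemma 5.2.** *(Feasibility) Every recorded pair is within budget and is an $\varepsilon$-PSNE.*

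*Proof.* The budget condition follows from line 1 and (4).

In the rows (5), the column of $y_e$ sums to at most $2\delta$. The column of $z_{i,I}$ sums to at most $(q-1)\delta^2\le\delta$. So Lemma 5.1 applies with $\tau=2\delta$.

User $j\in S$ receives share at least $\lambda_j$ from heavy edges, at least $\rho_j$ from her own selected set $I$ if she is not rich, and at least the rounded left side of (5) from the remaining edges. Her total share is at least $1-6\delta\ge1-\varepsilon$. Users outside $S$ have no promoted edges, so their benefit is $0<c_i$. □

*Proof of Theorem 3.4.* Take an optimal design $(\mathcal E^*,\mathbf x^*)$, with set of disclosers $S$. Deleting edges that are not inside $S$ preserves equilibrium and welfare, so assume there are none. Consider the iteration for $S$ and the signature of $\mathcal E^*$.

The heavy edges of $\mathcal E^*$ are a candidate in step (a). Its other edges define a 0/1 point satisfying (4). We check that this point satisfies (5) for each $j\in S$.

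- If $j$ is rich, the edges she owns contribute at least $q\delta=1$ to the left side.
- If $\lambda_j=1$ or $\rho_j=1$, the right side is negative.
- Otherwise, let $s_1,s_2,s_3$ be her total shares from heavy edges, edges she owns, and all other edges. Then $s_1+s_2+s_3\ge1$, $\lambda_j\ge(1-\delta)s_1$, and $\rho_j\ge s_2-\delta$. The left side equals $s_3$, and $s_3+\lambda_j+\rho_j\ge1-2\delta$.

The edge set recorded in this iteration therefore has value at least $v(\mathcal E^*)$, so its welfare is at least $\mathrm{OPT}$. Lemma 5.2 gives the remaining guarantees.

Step (a) is a dynamic program that scans the heavy edges. It stores a best set for each cardinality and each of the at most $(q^3+1)^n$ vectors of capped rounded shares. The linear program has at most $n2^n+n^2$ variables. The total time is $q^{O(n)}L^{O(1)}$, which is $(1/\varepsilon)^{O(n)}L^{O(1)}$.

For $b$-bit data take $\varepsilon=2^{-b}$. By integrality the output is a PSNE, and hence optimal. If $b>n$, enumerate all pairs $(\mathcal E,\mathbf x)$ instead. □

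The variation among the weights in Theorem 3.3 cannot be removed altogether.

**Proposition 5.3.** *If all weights equal $w>0$, then OSDSP with arbitrary costs can be solved in time $2^nL^{O(1)}$.*

*Proof.* For each $S$, find a smallest edge set inside $S$ in which every $i\in S$ has degree at least $\lceil c_i/w\rceil$, if one exists. Its complement is a largest subgraph obeying upper bounds on degrees, which matching algorithms find in polynomial time [Schrijver, 2003].

If the set fits the budget, add edges inside $S$ until the budget or the supply is exhausted. Each edge adds $2w$ to welfare, so the result is optimal for $S$. Return the best result over all $S$. □

### 5.3 LIMITS OF MIXED INTEGER LINEAR PROGRAMMING

We use the definition of Schade et al. [2024]. A *formulation* of a set family $\mathcal F$ consists of a polyhedron, integrality constraints on some affine functions, and a feasible point for each $F\in\mathcal F$. For every real weighting $\omega$ of the ground set, there must be an affine objective that equals $\omega(F)$ at the point of each $F$ and whose maximum over the mixed-integer feasible region is $\max_F\omega(F)$. The *size* is the number of facets of the polyhedron.

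We regard feasible designs as subsets of $\mathcal E^{in}\cup\mathcal V$. Any MILP whose solutions project onto the feasible designs is a formulation. This is the approach of CSD [2023], which uses $|\mathcal E^{in}|+n=O(n^2)$ binary variables.

Theorem 1.1 of Schade et al. [2024] gives an infinite family of graphs $H$ with the following property. If $H$ has $\nu$ nodes, every formulation of its stable sets has size $2^{\Omega(\nu/\log\nu)}$ or has $\Omega(\nu/\log^2\nu)$ integer variables. By their construction (Sections 2.1 and 2.4), these graphs have bounded degree and no isolated nodes.

**Theorem 5.4.** *For every $\eta>0$ there is an infinite family of $\eta$-homogeneous instances with $O(n)$-bit data on which every formulation of the feasible designs has size $2^{\Omega(n^2/\log n)}$ or has $\Omega(n^2/\log^2n)$ integer variables.*

*Proof.* For each edge $uv$ of $H$, write $z_u+z_v+z_{uv}=1$. This system is $\Delta$-sparse for a constant $\Delta$ and has size $N=\Theta(\nu)$. Its solutions correspond bijectively to the stable sets of $H$. Apply Theorem 4.2 with $k=\lfloor\sqrt N\rfloor$, so that $n=\Theta(\sqrt\nu)$.

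Take any formulation of the feasible designs. Assign to each stable set the point of its corresponding design. Given node weights $\omega$, weight the edge $e_u$ by $\omega(u)$ for each node $u$. Weight one fixed user by $Z=1+\sum_u|\omega(u)|$, and everything else by zero.

Designs with $\mathbf x=\mathbf 0$ weigh less than $Z$. Every other design corresponds to a stable set $I$ and weighs $Z+\omega(I)$. The empty stable set attains $Z$, so the maximum is $Z+\max_I\omega(I)$.

Subtracting $Z$ from the objective gives a formulation of the stable sets of $H$, with the same polyhedron and the same integer variables. The cited theorem completes the proof. □

## 6 CONCLUSIONS AND DISCUSSIONS

Under ETH, the exponent of exact content sharing design is the number of users times the precision of the data, up to a constant factor and until it reaches the cost of enumerating all networks. Relaxing the equilibrium condition by $\varepsilon$ replaces that precision by $\log(1/\varepsilon)$. Neither identical privacy costs nor symmetric, nearly equal weights change these bounds.

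These are worst-case results. The quadratic exponent requires weights with $\Theta(n)$ bits, and by Theorem 3.4 that requirement is unavoidable. The lower bounds do not apply to the equal-weight synthetic instances of CSD [2023], which fall under Proposition 5.3. Theorem 5.4 concerns formulations of the whole feasible set, rather than programs tailored to a single objective.

Two questions remain. The constant in the exponent is undetermined. Also, our reduction uses an exact budget, and we do not know the complexity when equilibria must be exact but the platform may promote $\delta n$ extra edges for a small constant $\delta>0$.
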